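# Sharp rates for the value of an optimal treatment strategy with prioritized outcomes in trials with a burn-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clinical outcomes are ranked by importance, an optimal treatment regime can be defined by bringing as many leading outcomes as possible within a clinical threshold of their best values and then optimizing the next one. Existing inference concerns the mean outcomes of a fitted regime. We ask how accurately the mean outcomes of the optimal regime itself can be estimated, and how closely a learned regime can reproduce them. We consider trials that begin with a common burn-in treatment. Later stages follow a parametric model, and the dependence on $d$ baseline covariates is nonparametric with $s>(3d-1)/2$ derivatives. Under regularity and nondegeneracy conditions, and for almost every choice of thresholds, each linear combination of the mean outcomes either is estimable at the root-$n$ rate or has local minimax rate $\sqrt{\log n/n}$. The second case cannot occur with two outcomes. With three or more, it occurs for some outcome whenever no patient can meet every threshold and patients differ in how many leading thresholds they can meet. We find the exact minimax constant in this case, show that a plug-in method attains it, and give a confidence interval that does not require knowing which case holds.

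## 1 Introduction

Treatments are often judged on several outcomes that clinicians can rank but cannot weight. Duke et al. (2024) proposed a definition of an optimal dynamic treatment regime for this situation, motivated by a sequential multiple assignment randomized trial (SMART) on HIV prevention with three ranked outcomes. Given a patient's baseline information, their regime keeps as many leading outcomes as possible within a clinical threshold of the best attainable mean, and then optimizes the first outcome for which this fails. They construct root-$n$ confidence sets for the value of a regime fitted on half of the data. This leaves open how far that value is from the value of the optimal regime, and whether the latter can be estimated at the same rate.

For a single outcome, the corresponding question is well understood. The optimal value is a maximum, so errors in the decision rule enter at second order, and root-$n$ inference is available under suitable conditions (Luedtke and van der Laan, 2016). Related results hold for averaged optimal values of covariate-conditional linear programs (Ben-Michael, 2025; Khandamiryan and Semenova, 2026). However, a prioritized regime optimizes different outcomes for different patients, so the mean of a given outcome is not an averaged optimal value.

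Another line of work studies a secondary outcome under the rule that is optimal for a primary one (Li et al., 2024; Chen and Gao, 2025; Chen et al., 2025). There the conditional mean of the secondary outcome jumps across the decision boundary, and the typical rate is $n^{-s/(2s+1)}$. One might expect the same here, since the outcome being optimized changes abruptly with the baseline covariates.

We show that neither description applies to prioritized regimes in trials that, like the motivating one, start with a burn-in. Under a curvature condition, the optimal regime maximizes a unique patient-specific composite outcome, and its conditional means have no jumps. They can, however, have square-root singularities where a set of thresholds becomes jointly attainable. The variance of the natural influence function then diverges logarithmically. With parametric later stages and the smoothness and nondegeneracy conditions of Section 4, we obtain the exact rate and constant for almost every threshold vector. The number of outcomes and of later stages is arbitrary, and no margin condition on the thresholds is assumed.

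Several ideas come from earlier work. The rate $\sqrt{\log n/n}$, with a constant that depends on smoothness, is familiar from Wicksell's problem, where an inverse square-root kernel has a known location (Groeneboom and Jongbloed, 1995; Golubev and Levit, 1998). Here the singularity lies on an unknown surface and is produced by the priorities. Thresholded lexicographic preferences go back at least to Gábor et al. (1998), and patient-specific composites were studied by Luckett et al. (2021). Our use of Sard's theorem follows Spingarn and Rockafellar (1979), and our reduction of a general perturbation to a shift of the constraints is in the spirit of Robinson (1980).

Section 2 sets notation and characterizes the optimal regime. Section 3 describes the estimator, and Section 4 gives the limit theory, the lower bound and confidence intervals. Section 5 works through an example. Proofs are in the Supplemental Materials that follow the references.

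## 2 Setup and notation

We observe $n$ independent trajectories from a SMART with $K\ge2$ stages and finitely many treatments per stage. Baseline information is $X\in\mathcal X=[0,1]^d$. The first stage is a burn-in with one feasible treatment, after which interim information $Z$ is recorded. We write $H=(X,Z)$. This also covers trials without a burn-in in which the thresholds are enforced conditionally on only part, $X$, of the information $H$ available at the first decision.

The outcome $Y\in\mathbb R^p$, $p\ge2$, is ordered by decreasing priority, and larger values are better. Let $Y^*(\pi)$ be the potential outcome under a regime $\pi$, and put $V(x,\pi)=E\{Y^*(\pi)\mid X=x\}$ and $V(\pi)=EV(X,\pi)$. We measure dissimilarity by absolute difference, so thresholds $\delta\in(0,\infty)^p$ define the *targets*
$$t_\ell(x)=\sup_\pi V_\ell(x,\pi)-\delta_\ell .$$

For $w\in\mathbb R^p$, let $j(w)\in\{0,\dots,p\}$ be the number of leading nonnegative entries. Put $\tau(w)=j(w)+1$ if $j(w)<p$, and $\tau(w)=1$ otherwise. Write $w'\succeq w$ if $j(w')>j(w)$, or if $j(w')=j(w)$ and $w'_{\tau(w)}\ge w_{\tau(w)}$. The regime $\pi^{\rm opt}$ of Duke et al. maximizes $V(x,\pi)-t(x)$ in this order at every $x$. Let $j(x)$ and $\tau(x)$ be the values of $j$ and $\tau$ at the maximum. Thus $j(x)$ is the number of leading targets that can be met together. Our estimand is
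$$\theta=V(\pi^{\rm opt})\in\mathbb R^p .$$

### 2.1 Inverse reinforcement learning

Let $\Lambda$ be the probability simplex in $\mathbb R^p$, with vertices $e_1,\dots,e_p$. For $\lambda$ in a neighborhood of $\Lambda$, let $\pi_\lambda$ be a regime obtained by backward induction for the composite $\lambda^\top Y$. Define
$$W(H,\lambda)=E\{Y^*(\pi_\lambda)\mid H\},\qquad u(x,\lambda)=E\{W(H,\lambda)\mid X=x\}.$$
We use the following curvature condition.

**(C)** The function $u$ is continuously differentiable near $\mathcal X\times\Lambda$, and $U=\partial_\lambda u$ has rank $p-1$ on $\mathcal X\times\Lambda$.

The vector $u(x,\lambda)$ is a subgradient of the convex, positively homogeneous function $\lambda\mapsto\sup_\pi\lambda^\top V(x,\pi)$. Being continuous, it is the gradient. Hence $U$ is positive semidefinite with kernel spanned by $\lambda$. Taylor's theorem gives $c_0>0$ such that
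$$\lambda^\top\{u(x,\lambda)-u(x,\lambda')\}\ge c_0|\lambda-\lambda'|^2\qquad(x\in\mathcal X;\ \lambda,\lambda'\in\Lambda).\tag{1}$$

Call $(\lambda,w)\in\Lambda\times\mathbb R^p$ *complementary* if $\lambda$ is supported on
$$\mathcal I(w)=\{\tau(w)\}\cup\{\ell\le j(w):w_\ell=0\}.$$
In words, weight is placed only on the outcome being optimized and on leading outcomes that are exactly on target.

**Lemma 2.1.** *Assume (C).*

*(i) For each $x\in\mathcal X$ and $t\in\mathbb R^p$, exactly one $\lambda=L(x,t)\in\Lambda$ makes $(\lambda,u(x,\lambda)-t)$ complementary. The map $L$ is continuous, and*
$$c_0|L(x,t)-L(x,t')|^2\le\max_\ell|t_\ell-t'_\ell| .$$

*(ii) Put $\lambda(x)=L\{x,t(x)\}$. The regime that follows $\pi_{\lambda(x)}$ when $X=x$ is optimal, and every optimal regime has conditional mean $u\{x,\lambda(x)\}$.*

The Hölder exponent is $1/2$ however many outcomes there are, although the definition involves a sequence of nested optimizations. Duke et al. seek one composite for which $\pi^{\rm opt}$ is approximately optimal. The lemma gives an exact composite for each patient. If these differ across patients, no common one is exact, by the classical argument that efficiency requires equal rates of exchange.

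**Corollary 2.2.** *Under (C), there is $\mu\in\Lambda$ such that $V_\ell(\pi_\mu)\ge\theta_\ell+c_0\operatorname{tr}\operatorname{Cov}\{\lambda(X)\}$ for every $\ell$.*

**Remark 2.3.** If $j(x)<p$, then $\lambda(x)\ne e_{\tau(x)}$, since $\pi_{e_\ell}$ always meets target $\ell$. Some earlier outcome therefore has regret exactly equal to its threshold. So under (C), the margin condition (A5) of Duke et al. fails whenever $P\{j(X)<p\}>0$. We do not use it.

## 3 Estimation

Suppose that $W(H,\lambda)=W(H,\lambda;\beta_0)$ and $\pi_\lambda=\pi_{\lambda,\beta_0}$ for known families indexed by a finite-dimensional parameter, and let $\hat\beta$ estimate $\beta_0$. When $K=2$, this holds under a parametric model for the second-stage $Q$-functions. The law of $Z$ given $X$ is left nonparametric, with smoothness $s$.

Partition $\mathcal X$ into cubes of side
$$h=1/\lceil n^{1/(2s+1)}\rceil ,$$
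and triangulate $\Lambda$ with mesh at most $1/n$. For each vertex $\lambda$ of the triangulation, regress $W(H_i,\lambda;\hat\beta)$ on polynomials in $X_i$ of degree less than $s$, by least squares within each cube. Linear interpolation in $\lambda$ gives $\hat u(x,\lambda)$.

Put $\hat t_\ell(x)=\hat u_\ell(x,e_\ell)-\delta_\ell$. Let $\hat\lambda(x)$ be any measurable choice of $\lambda$ for which $(\lambda,\hat u(x,\lambda)-\hat t(x))$ is complementary. A solution exists because the existence proof in Lemma 2.1 uses only continuity. The estimated regime $\hat\pi$ follows $\pi_{\hat\lambda(x),\hat\beta}$ when $X=x$, and the estimated value is
$$\hat\theta=\mathbb P_n\hat u\{X,\hat\lambda(X)\},$$
where $\mathbb P_n$ is the empirical measure. No derivatives or singular surfaces are estimated.

## 4 Inference for the value of the optimal regime

Define the interim regret vector $\rho$ by $\rho_\ell(H,\lambda)=W_\ell(H,e_\ell)-W_\ell(H,\lambda)$. Let $R(x,\lambda)$ and $\Omega(x,\lambda)$ be its mean and covariance given $X=x$, and put $\tilde\rho=\rho-R$. Replacing $\beta_0$ by $\beta$ in $W$ defines $u(x,\lambda;\beta)$ and $R(x,\lambda;\beta)$. We make the following assumptions.

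- **(A0)** *Design.* Consistency, sequential ignorability and positivity hold, $Y$ is bounded, and $X$ has a continuous positive density $f$ on $\mathcal X$.

- **(A1)** *Later stages.* For $\vartheta=(\lambda,\beta)$ near $\Lambda\times\{\beta_0\}$, $W$ is bounded and
$$E\Big\{\sup_{|\vartheta'-\vartheta|\le\epsilon}|W(H,\vartheta')-W(H,\vartheta)|\ \Big|\ X=x\Big\}\le C\epsilon,$$
$$E\big[\,|E\{Y^*(\pi_{\lambda,\beta})\mid H\}-W(H,\lambda)|\ \big|\ X=x\big]\le C|\beta-\beta_0| .$$

- **(A2)** *Smoothness.* The integer $s$ satisfies $2s+1>3d$. For $\phi\equiv1$ and each $\phi\in C_c^\infty$, the functions $E\{\phi(Z)\mid X=x\}$ and $E\{\phi(Z)W(H,\lambda;\beta)\mid X=x\}$, and the $\lambda$-gradient of the latter, extend to $C^s$ functions on a fixed compact neighborhood of $\mathcal X\times\Lambda\times\{\beta_0\}$. The function $\Omega$ is continuous.

- **(A3)** *Nondegeneracy.* Condition (C) holds, and $\lambda^\top\Omega(x,\lambda)\lambda>0$ unless $\lambda$ is a vertex of $\Lambda$.

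Let $\mathcal P_\epsilon$ be the set of laws $dP'=\{1+a(H)\}\,dP$ such that $E(a\mid X)=0$, $|a|\le\epsilon$, and $E\{aW(H,\lambda;\beta)\mid X=x\}$ and its $\lambda$-gradient have $C^s$ norm at most $\epsilon$. These laws differ from $P$ only in the distribution of $Z$ given $X$.

- **(A4)** *Parametric estimator.* Under $P$, $\hat\beta-\beta_0=\mathbb P_n\varphi+o_P(n^{-1/2})$ for a centered, square-integrable $\varphi$. For some $\epsilon>0$, $\sqrt n(\hat\beta-\beta_0)$ is bounded in probability uniformly over $\mathcal P_\epsilon$.

None of these assumptions involves $\delta$, and Section 5 verifies them in an example. The results below hold for *generic* $\delta$, meaning all $\delta\in(0,\infty)^p$ outside a Lebesgue-null set that depends on $P$ and is specified in Section S2.

Put $F(x,t)=u\{x,L(x,t)\}$, and define
$$J(x)=\partial_tF\{x,t(x)\},\qquad \omega(x)=\lambda_{\tau(x)}(x).$$
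The matrix $J$ is the sensitivity of a patient's mean outcomes to the targets, and $\omega$ is the weight given to the outcome being optimized. When $\omega$ is small, the targets that must be met leave little freedom and $J$ is large. Functions of $(x,\lambda)$ are evaluated at $\lambda(x)$ unless stated otherwise.

**Lemma 4.1.** *Assume (A0)–(A3) and let $\delta$ be generic. Then $J$ exists almost everywhere, and the limit*
$$\Gamma=\lim_{\epsilon\downarrow0}\epsilon^{-1}E\big\{\omega^2J\Omega J^\top1(\omega^2\le\epsilon)\big\}$$
*exists and is finite. Moreover:*

*(i) For $b\in\mathbb R^p$, $b^\top\Gamma b=0$ if and only if $b^\top J$ is essentially bounded.*

*(ii) If $p=2$, or if $j(\cdot)$ is constant, then $\Gamma=0$.*

*(iii) If $j(\cdot)$ is discontinuous at $x_0$ and $j(x_0)=\ell-1<p$, then $\Gamma_{\ell\ell}>0$.*

*In particular, if $j(x)<p$ for all $x$, then $\Gamma\neq0$ exactly when $j(\cdot)$ is not constant.*

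The matrix $\Gamma$ determines both the rate and, when the rate is slower than root-$n$, the constant.

**Theorem 4.2.** *Assume (A0)–(A4) and let $\delta$ be generic.*

*(i) Under any sequence of laws $P_n\in\mathcal P_{\epsilon_n}$ with $\epsilon_n\to0$, including $P_n\equiv P$,*
$$\sqrt{\frac n{\log n}}\,\{\hat\theta-\theta(P_n)\}\rightsquigarrow N\Big(0,\frac{\Gamma}{2s+1}\Big).$$
*The true value $V_{P_n}(\hat\pi)$ of the estimated regime differs from $\hat\theta$ by $O_{P_n}(n^{-1/2})$, and so has the same limit.*

*(ii) If $b^\top\Gamma b=0$, then under $P$, $\sqrt n\,b^\top(\hat\theta-\theta)\rightsquigarrow N(0,\sigma_b^2)$, where*
$$\sigma_b^2=\operatorname{Var}\big[b^\top\{W+J\tilde\rho+E(\partial_\beta u+J\partial_\beta R)\,\varphi\}\big]<\infty .$$

Neither the logarithm nor the constant can be improved, even if the model for the later stages is known.

**Theorem 4.3.** *Assume (A0)–(A3), let $\delta$ be generic, and suppose $b^\top\Gamma b>0$. Let $\mathcal L:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing, and let $\zeta\sim N\{0,b^\top\Gamma b/(2s+1)\}$. For every sufficiently small $\epsilon>0$ and all estimators $T_n$,*
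$$\liminf_{n\to\infty}\ \sup_{P'\in\mathcal P_\epsilon}E_{P'}\,\mathcal L\Big(\sqrt{\frac n{\log n}}\,\big|T_n-b^\top\theta(P')\big|\Big)\ \ge\ E\mathcal L(|\zeta|).$$
*The same bound holds with $T_n$ replaced by $b^\top V_{P'}(\tilde\pi_n)$, for any regime $\tilde\pi_n$ learned from the data.*

By Theorem 4.2(i), $\hat\theta$ and $\hat\pi$ attain these bounds as $n\to\infty$ and then $\epsilon\to0$.

For inference, we use the grouped $t$-interval (see Ibragimov and Müller, 2010). Fix $m\ge2$ and compute $b^\top\hat\theta$ separately on $m$ disjoint subsamples of size $\lfloor n/m\rfloor$. Let $\bar T$ and $\hat\sigma$ be the mean and standard deviation of the $m$ results.

**Corollary 4.4.** *Assume (A0)–(A4) and let $\delta$ be generic.*

*(i) If $b^\top\Gamma b>0$, or if $b^\top\Gamma b=0$ and $\sigma_b^2>0$, the Student interval $\bar T\pm t_{m-1,1-\alpha/2}\,\hat\sigma/\sqrt m$ covers $b^\top\theta$ with probability tending to $1-\alpha$. Its length is $O_P(\sqrt{\log n/n})$ in the first case and $O_P(n^{-1/2})$ in the second.*

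*(ii) If $b^\top\Gamma b>0$, any interval whose endpoints are within $O_P(n^{-1/2})$ of $b^\top V(\hat\pi)$ covers $b^\top\theta$ with probability tending to zero.*

Thus a root-$n$ interval for the value of the fitted regime cannot in general be reinterpreted as an interval for the optimal value.

## 5 An example

Take $K=2$, $p=3$ and $X$ uniform on $[0,1]$. Let $Z=(3+X)Z_0$, where $Z_0\in\mathbb R^3$ is independent of $X$ and has a spherically symmetric $C_c^\infty$ density that is positive at the origin. Scale $Z_0$ so that the positive part of each coordinate has mean one. The second treatment $A\in\{0,1\}$ is assigned by a fair coin, $Y$ is bounded, and $E(Y\mid H,A)=A\beta_0Z$, with $\beta_0$ the identity matrix. Then
$$W(H,\lambda;\beta)=\beta Z\,1(\lambda^\top\beta Z>0),\qquad u(x,\lambda)=(3+x)\lambda/|\lambda| .$$

Assumption (A1) holds because $Z$ is bounded and has a bounded conditional density. Assumption (A2) holds for every $s\ge2$, because the integral of a $C_c^\infty$ function over a half-space is smooth in the normal vector. Condition (C) follows from the formula for $u$. The variable $\lambda^\top\rho$ vanishes when $Z\ge0$ and has positive mean unless $\lambda$ is a vertex, which gives (A3). Least squares satisfies (A4).

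With $\delta=(1,1,1)$, Lemma 2.1 gives
$$V(x,\pi^{\rm opt})=\begin{cases}\big(2+x,\ 2+x,\ \sqrt{1-2x-x^2}\big), & x\le\sqrt2-1,\\[2pt] \big(2+x,\ \sqrt{5+2x},\ 0\big), & x>\sqrt2-1,\end{cases}$$
with $j(x)=2$ in the first case and $j(x)=1$ in the second. For all nearby $\delta$, $j(\cdot)$ still takes exactly the values 1 and 2. By Lemma 4.1, $\Gamma_{33}>0$ for almost every such $\delta$. The mean of the third outcome therefore has local minimax rate $\sqrt{\log n/n}$, however large $s$ is.

## 6 Discussion

In the model considered here, two priorities permit root-$n$ inference, while a third can multiply the variance by a factor of order $\log n$. Further priorities do not worsen the rate. The loss comes from patients whose leading targets are only just jointly attainable.

The upper bounds use both the burn-in and the parametric model for later stages. With a nonparametrically tailored first treatment, or nonparametric later-stage contrasts, outcomes that are not being optimized can jump across an estimated decision boundary. This happens already for a fixed composite. We would then expect the slower rates of Chen and Gao (2025), but we have not proved this. The lower bound remains valid in any model containing $\mathcal P_\epsilon$. We have also not treated $2s+1\le3d$, adaptation to unknown $s$, or finite-sample performance.

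## Supplemental Materials

Positive constants $c$ and $C$ may change from line to line.

### S1 Proofs of Lemma 2.1 and Corollary 2.2

*Existence.* We have $\ell\in\mathcal I(w)$ exactly when $w_1,\dots,w_{\ell-1}\ge0\ge w_\ell$, or when $\ell=1$ and $w\ge0$. These conditions are closed, so the set of complementary pairs is closed. The correspondence
$$\lambda\mapsto\operatorname{conv}\{e_\ell:\ell\in\mathcal I(u(x,\lambda)-t)\}$$
therefore has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point.

*Stability.* From the definitions, $w'\succeq w$ implies $w'_\ell\ge w_\ell$ for every $\ell\in\mathcal I(w)$. Hence
$$(\lambda,w)\text{ complementary and }w'\succeq w\quad\Longrightarrow\quad\lambda^\top w'\ge\lambda^\top w.\tag{2}$$
Let $(\lambda,w)$ and $(\lambda',w')$ be solutions for $t$ and $t'$. Any two vectors are comparable, so we may assume $w'\succeq w$. By (1) and (2),
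$$c_0|\lambda-\lambda'|^2\le\lambda^\top(t-t')+\lambda^\top(w-w')\le\max_\ell|t_\ell-t'_\ell| .$$
This also proves uniqueness. The map $L$ has a closed graph and values in a compact set, so it is continuous.

*Optimality.* Put $w(x)=u\{x,\lambda(x)\}-t(x)$, and suppose $V(x,\pi)-t(x)\succeq w(x)$. By (2), $\pi$ maximizes $\lambda(x)^\top V(x,\cdot)$. So $V(x,\pi)$ is a subgradient at $\lambda(x)$ of the differentiable function $\lambda\mapsto\sup_{\pi'}\lambda^\top V(x,\pi')$, and it equals $u\{x,\lambda(x)\}$. This proves Lemma 2.1.

For Corollary 2.2, let $\mu$ minimize $\mu^\top\{V(\pi_\mu)-\theta\}$ over $\Lambda$. By (1), the minimum is at least $c_0E|\mu-\lambda(X)|^2\ge c_0\operatorname{tr}\operatorname{Cov}\{\lambda(X)\}$. The gradient of the objective is $V(\pi_\mu)-\theta$. Its inner product with each $e_\ell-\mu$ is nonnegative, so each of its coordinates is at least the minimum. ∎

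### S2 Generic thresholds and the proof of Lemma 4.1

The complementary pairs form a finite union of polyhedral *cells*. A cell $G$ has an index $\tau$ and a set $S\not\ni\tau$. It consists of the pairs with $\lambda$ supported on $I=S\cup\{\tau\}$, with $w_S=0$, and with one of two sign patterns:

- $S\subseteq\{1,\dots,\tau-1\}$ and $w_1,\dots,w_{\tau-1}\ge0\ge w_\tau$; or
- $\tau=1$, $S\subseteq\{2,\dots,p\}$ and $w\ge0$.

In the coordinates $y=(\lambda_S,w_{S^c})\in\mathbb R^p$, a cell is a product of a simplex, half-lines and lines. Interiors and boundaries refer to these coordinates. Distinct cells have disjoint interiors.

Put $D(x,\lambda,w)=R(x,\lambda)+w$. A point of $\mathcal X\times G$ has $D=\delta$ exactly when $(\lambda,w)=(\lambda(x),w(x))$. Call such a point *critical* if $\lambda_\tau=0$.

Call $\delta$ *generic* if it is a regular value of the restriction of $D$ to the relative interior of every face of every $\mathcal X\times G$, including $\mathcal X\times G$ itself. These faces have dimension at most $d+p$, and $D$ is $C^s$ with $s>d$. By Sard's theorem, almost every $\delta$ is generic.

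Let $M$ be the union of $\partial\mathcal X$ and the set of $x$ for which $(\lambda(x),w(x))$ lies on the boundary of some cell. This set is closed. Put $\gamma(x)=\operatorname{dist}(x,M)\le1$.

**Lemma S1.** *Assume (A0)–(A3) and let $\delta$ be generic.*

*(a) $P\{\gamma(X)\le\epsilon\}\le C\epsilon$.*

*(b) For $x\notin M$ and $|t-t(x)|\le c\gamma(x)$, we have $|\partial_tL|\le C\gamma^{-1/2}$ and $|\partial_t^2F|\le C\gamma^{-3/2}$. Off $M$,*
$$\omega\ge c\gamma^{1/2},\qquad|J|+|\nabla\lambda|\le C/\omega,\qquad|\nabla J|\le C\gamma^{-3/2}.$$

*(c) $\int_Q|J|\,dx\le Ch^{d-1/2}$ for every cube $Q\subseteq\mathcal X$ of side $h$.*

*(d) $\Gamma$ exists, and $E\{J\Omega J^\top1(\gamma>h)\}/\log(1/h)\to\Gamma$ as $h\to0$.*

*Parts (a)–(c) hold uniformly over $\mathcal P_\epsilon$ for small $\epsilon$, with all objects computed under the perturbed law. The limit in (d) holds along any $P_n\in\mathcal P_{\epsilon_n}$ and $h_n\to0$ with $\epsilon_n\to0$.*

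*Proof. Step 1: derivatives within a cell.* If $S=\emptyset$, then $\lambda=e_\tau$, $J=0$ and $|\det\partial_yD|=1$. Otherwise, let $B=U_{SS}-U_{S\tau}\mathbf 1^\top$ be the Jacobian of $\lambda_S\mapsto u_S$.

The matrix $U_{II}$ is positive semidefinite with kernel spanned by $\lambda_I$. Hence $\operatorname{adj}U_{II}=\kappa\lambda_I\lambda_I^\top$, where $\kappa=\mathbf 1^\top(\operatorname{adj}U_{II})\mathbf 1>0$, and so $\det U_{SS}=\kappa\lambda_\tau^2$. For $\lambda_\tau>0$, the identity $U\lambda=0$ gives $B=U_{SS}(\mathrm{Id}+\lambda_S\mathbf 1^\top/\lambda_\tau)$. Therefore, by continuity on the whole cell,
$$|\det\partial_yD|=\det B=\kappa\lambda_\tau .\tag{3}$$

Suppose the solution at $(x,t)$ is interior to $G$. The implicit function theorem for $u_S(x,\lambda)=t_S$, together with uniqueness, shows that $L$ is $C^2$ nearby, with first derivatives $O(1/\lambda_\tau)$. It also gives
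$$\partial_tF=\bar J(x,\lambda)/\lambda_\tau ,$$
where the columns of $\bar J$ in $S$ form $(U_{\cdot S}-U_{\cdot\tau}\mathbf 1^\top)(\operatorname{adj}B)/\kappa$ and the others vanish. The matrix $\bar J$ is $C^1$ up to the boundary. So the derivatives of $\partial_tF$ in $(x,t)$ are $O(\lambda_\tau^{-3})$.

For $\ell\in S$, row $\ell$ of $\partial_tF$ is $e_\ell^\top$. Since $\lambda^\top\partial_tF=0$, row $\tau$ of $\bar J$ is $-\sum_{\ell\in S}\lambda_\ell e_\ell^\top$. When $\lambda_\tau=0$, it follows that $\operatorname{adj}B\ne0$, so $B$ has corank one. In that case also $\lambda_S^\top B=0$ and $(\operatorname{adj}B)B=0$. Consequently,
$$\text{if }\lambda_\tau=0,\text{ every row of }\bar J\text{ is a multiple of }\lambda^\top,\text{ and row }\tau\text{ is }-\lambda^\top.\tag{4}$$

*Step 2: charts.* Let $z_0\in\mathcal X\times G$ satisfy $D(z_0)=\delta$. Let $k_1,\dots,k_m$ be affine functions, nonnegative on $\mathcal X\times G$, that define the facets containing $z_0$. They are linearly independent. Take $k_1=\lambda_\tau$ if $z_0$ is critical.

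By genericity, $(D,k_1,\dots,k_m)$ has surjective derivative at $z_0$. We can therefore add affine functions $k_{m+1},\dots,k_d$ so that $\Psi=(D-\delta,k)$ is a bi-Lipschitz diffeomorphism from a neighborhood of $z_0$ onto a cube centered at zero. In this chart, $\mathcal X\times G$ is $\{k_1,\dots,k_m\ge0\}$.

Let $x(k)$ be the $x$-component of $\Psi^{-1}(0,k)$. It is injective on $\{k_1,\dots,k_m\ge0\}$ by uniqueness in Lemma 2.1. By (3) and Jacobi's formula for the minors of an inverse matrix,
$$dx=\frac{\kappa\lambda_\tau}{|\det\Psi'|}\,dk.\tag{5}$$

At a critical point, $\partial x/\partial(k_2,\dots,k_d)$ is injective. Indeed, a tangent vector with $dD=0$, $d\lambda_\tau=0$ and $dx=0$ has $U_{SS}\,d\lambda_S=0$. Then $d\lambda$ is a multiple of $\lambda$ with coordinates summing to zero, so $d\lambda=0$ and $dw=0$.

Shrink each critical chart so that $(k_2,\dots,k_d)\mapsto x(k)$ is bi-Lipschitz uniformly in $k_1$. Shrink the other charts so that $\lambda_\tau\ge c$ on them. By compactness, finitely many charts cover $\{|D-\delta|\le c\}$ in each $\mathcal X\times G$.

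*Step 3: (a) and (b).* The set $M$ is covered by $\partial\mathcal X$ and the sets $x(\{k_i=0\})$. These are finitely many Lipschitz images of $(d-1)$-dimensional cubes, which proves (a).

Suppose the solution at $(x,t(x)+\Delta)$ lies on the boundary of a cell, with $|\Delta|\le c$. The corresponding point has $D=\delta-\Delta$. Setting its first $p$ chart coordinates to zero moves it by at most $C|\Delta|$ and keeps it on the same facet. Hence $\gamma(x)\le C|\Delta|$. By continuity, for small enough $c$, the solution stays in the interior of a single cell throughout $|\Delta|\le2c\gamma(x)$ when $x\notin M$.

Take $|t-t(x)|\le c\gamma(x)$ and $t'=t+\eta\mathbf 1$, with $\eta=c\gamma(x)/\sqrt p$. Put $\lambda=L(x,t)$, $v=F(x,t)$ and $v'=F(x,t')$. Then $v'_S-v_S=\eta\mathbf 1$, and $|v-v'|\le C\eta^{1/2}$ by Lemma 2.1. So
$$0\le\lambda^\top(v-v')\le-(1-\lambda_\tau)\eta+C\lambda_\tau\eta^{1/2}.$$
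This gives $\lambda_\tau\ge c\gamma^{1/2}$, and (b) follows from Step 1.

*Step 4: (c).* Outside the critical charts, $J$ is bounded. In a critical chart, (5) gives $|J|\,dx\le C\,dk$. For each $k_1$, the set of $(k_2,\dots,k_d)$ with $x(k)\in Q$ has measure at most $Ch^{d-1}$. So $\{\omega\le h^{1/2}\}$ contributes at most $Ch^{d-1/2}$ to the integral. On the rest of $Q$, $|J|\le Ch^{-1/2}$.

*Step 5: (d).* For each cell, take a continuous partition of unity $\{\chi\}$ subordinate to its charts. In a critical chart,
$$\chi\,J\Omega J^\top f\,dx=k_1^{-1}\Xi(k)\,dk,\qquad \Xi=\chi\,\bar J\Omega\bar J^\top f\kappa/|\det\Psi'| ,$$
and $\Xi$ is continuous. Integrating over $k_1$ shows that the limit defining $\Gamma$ exists and equals
$$\Gamma=\frac12\sum_{\text{critical charts}}\int\Xi(0,k_2,\dots,k_d)\,dk_2\cdots dk_d ,\tag{6}$$
where the integral is over $k_2,\dots,k_m\ge0$ and is a point evaluation if $d=1$. The same integration gives $E\{J\Omega J^\top1(\omega^2>\epsilon)\}/\log(1/\epsilon)\to\Gamma$.

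By (b), $\{\gamma>h\}\subseteq\{\omega^2>ch\}$. The difference of these sets has probability $O(h)$, and $|J|^2\le C/h$ on it. This proves (d).

*Step 6: uniformity.* Under $P'\in\mathcal P_\epsilon$, $u$ and $D$ change by $O(\epsilon)$ in $C^2$, and $\Omega$ changes by $O(\epsilon)$ uniformly. For small $\epsilon$, (1) therefore holds with a common constant. The same functions $k$ give charts on slightly smaller cubes, which still cover the required set, and the inverse charts converge in $C^1$ as $\epsilon\to0$. All constants above can thus be chosen uniformly, and the functions $\Xi$ converge uniformly. ∎

*Proof of Lemma 4.1.* Existence of $J$ and $\Gamma$ is in Lemma S1. At a critical point, $\lambda$ is not a vertex: if $\lambda=e_\ell$ with $\ell\in S$, then $w_\ell=\delta_\ell\ne0$, contradicting $w_S=0$. So $\lambda^\top\Omega\lambda>0$ there.

(i) By (4) and (6), $b^\top\Gamma b=0$ exactly when $b^\top\bar J$ vanishes at every critical point. In that case $|b^\top\bar J|\le Ck_1$ in each critical chart, so $b^\top J$ is bounded off $M$. The converse follows from Lemma S1(d).

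(ii) Suppose $\Gamma\ne0$, so that a critical point exists. Then $|S|\ge2$, and hence $p\ge3$. Within its chart, choose a critical point $(x_0,\lambda,w)$ with $x_0$ interior to $\mathcal X$. There $\lambda^\top\partial_yD=0$ and $D$ is a submersion, so $\lambda^\top\partial_xR\ne0$. Since $\lambda^\top\{\delta-R(x_0,\lambda)\}=\lambda^\top w=0$, some nearby $x$ has
$$\lambda^\top\{u(x,\lambda)-t(x)\}=\lambda^\top\{\delta-R(x,\lambda)\}<0 .$$
No regime meets all targets in $S$ at this $x$. Thus $j(x)<\max S\le j(x_0)$, and $j(\cdot)$ is not constant.

(iii) Since $w(\cdot)$ is continuous, $j(\cdot)$ is upper semicontinuous. So there are $x_i\to x_0$ with $j(x_i)<\ell-1$, and hence $\lambda_\ell(x_i)=0$. Then $\lambda_\ell(x_0)=0$ while $\tau(x_0)=\ell$, which gives a critical point. By (4), row $\ell$ of $\bar J$ is nonzero there.

The last assertion follows from (ii), (iii) and the connectedness of $\mathcal X$. ∎

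### S3 A perturbation bound

Lemma S1(a) implies
$$E\{\gamma^{-1/2}1(\gamma\le\epsilon)\}\le C\epsilon^{1/2},\qquad E\{\gamma^{-\alpha}1(\gamma>\epsilon)\}\le\begin{cases}C,&\alpha<1,\\ C\log(e/\epsilon),&\alpha=1,\\ C\epsilon^{1-\alpha},&\alpha>1.\end{cases}\tag{7}$$

**Lemma S2.** *Under the conditions of Lemma S1, let $0<r<1$, and let $\hat u=u+g$ be any function with*
$$|g|\le r,\qquad|g(x,\lambda)-g(x,\lambda')|\le r\big(|\lambda-\lambda'|^{1/2}+r\big).$$
*Let $\hat t$ and $\hat\lambda$ be obtained from $\hat u$ as in Section 3, and put $\Delta_\ell(x,\lambda)=g_\ell(x,e_\ell)-g_\ell(x,\lambda)$. Then, with $\lambda=\lambda(x)$,*
$$\big|u(x,\hat\lambda)-u(x,\lambda)-1(\gamma>r)J\Delta(x,\lambda)\big|+\big|g(x,\hat\lambda)-g(x,\lambda)\big|\le C\Phi_r(x),$$
*where $\Phi_r=r^2(\gamma+r)^{-3/2}+r^{3/2}(\gamma+r)^{-3/4}$ satisfies $E\Phi_r(X)\le Cr^{3/2}$.*

*Proof.* We have $\hat u(x,\hat\lambda)-\hat t(x)=u(x,\hat\lambda)-\{t(x)+\Delta(x,\hat\lambda)\}$. Uniqueness in Lemma 2.1 therefore gives the exact identity
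$$\hat\lambda=L\{x,t(x)+\Delta(x,\hat\lambda)\},\qquad|\Delta|\le Cr.$$
Fix a large constant $C_1$. If $\gamma\le C_1r$, each term on the left of the claim is $O(r^{1/2})$ by Lemmas 2.1 and S1(b), while $\Phi_r\ge cr^{1/2}$.

If $\gamma>C_1r$, Lemma S1(b) gives $|\hat\lambda-\lambda|\le Cr\gamma^{-1/2}$. Hence
$$|\Delta(x,\hat\lambda)-\Delta(x,\lambda)|=|g(x,\hat\lambda)-g(x,\lambda)|\le Cr^{3/2}\gamma^{-1/4}.$$
The first-order expansion of $F(x,\cdot)$ has error at most $Cr^2\gamma^{-3/2}$. Replacing $J\Delta(x,\hat\lambda)$ by $J\Delta(x,\lambda)$ costs at most $Cr^{3/2}\gamma^{-3/4}$. The bound on $E\Phi_r$ follows from Lemma S1(a) and (7). ∎

### S4 Proofs of Theorem 4.2 and Corollary 4.4

We write the proof under $P$. The bounds needed for part (i) are uniform over $\mathcal P_\epsilon$ for small $\epsilon$, by Lemma S1, (A4), and the fact that (A1) persists with $C$ doubled.

Put $r_0=\{\log n/(nh^d)\}^{1/2}$. Since $2s+1>3d$, which forces $s\ge2$,
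$$r_0=o(n^{-1/3}),\qquad h^s\le r_0=o(h),\qquad h^{s+1/2}\asymp n^{-1/2}.$$

*Step 1: the regression.* Write the least squares fit to responses $y_i$ as $(\widehat\Pi y)(x)=n^{-1}\sum_i\Pi_i(x)y_i$. The weight $\Pi_i$ vanishes outside the cube $Q_i$ containing $X_i$.

Use monomials rescaled to each cube as a basis. By Bernstein's inequality, with probability tending to one, every empirical Gram matrix divided by $h^d$ is within $Cr_0$ of its mean, which is uniformly positive definite. On this event, which depends only on the $X_i$,
$$\mathbb P_n(Q)\le Ch^d,\qquad|\Pi_i|\le Ch^{-d},\qquad\int\Pi_i\,d\mathbb P_n=1,\qquad\int\Pi_i\,dP=1+O(r_0).$$

Let $\xi(H,\vartheta)=W(H,\vartheta)-u(X,\vartheta)$. By (A1), its increments have conditional variance at most $C|\vartheta-\vartheta'|$. Apply Bernstein's inequality for each cube, monomial and pair of points in a $1/n$-net of parameters. Apply it also to the oscillation of $\xi$ within distance $1/n$ of each net point, which has conditional mean $O(1/n)$. There are polynomially many such events. So with probability tending to one, uniformly in all arguments,
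$$|\widehat\Pi\xi(\vartheta)|\le Cr_0,\qquad|\widehat\Pi\xi(\vartheta)-\widehat\Pi\xi(\vartheta')|\le Cr_0\big(|\vartheta-\vartheta'|^{1/2}+r_0\big).$$

For a function $v$ of $x$, put $\mathcal Bv=\widehat\Pi v-v$. Polynomial reproduction and (A2) give $|\mathcal Bu|+|\partial_\lambda\mathcal Bu|\le Ch^s$ and $|\partial_\beta\mathcal Bu|\le Ch$. Interpolation in $\lambda$ changes the fit by $O(r_0^2)$.

It follows that $g=\hat u-u$ satisfies the hypotheses of Lemma S2, with probability tending to one, for $r=C_0r_0$ and a large constant $C_0$. Since $r_0n^{-1/4}+r_0^2=o(n^{-1/2})$, we also have, uniformly in $(x,\lambda)$,
$$g=\widehat\Pi\xi(\lambda,\beta_0)+\mathcal Bu(\cdot,\lambda)+\partial_\beta u\,(\hat\beta-\beta_0)+o_P(n^{-1/2}).\tag{8}$$
Because $r^{3/2}=o(n^{-1/2})$, Lemma S2 and (A1) yield
$$\begin{aligned}\hat\theta&=\mathbb P_n\{u+g+1(\gamma>r)J\Delta\}+o_P(n^{-1/2}),\\ V(\hat\pi)&=\theta+P\{1(\gamma>r)J\Delta\}+O_P(n^{-1/2}).\end{aligned}\tag{9}$$

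*Step 2: the linear term.* Fix $b$, put $q=1(\gamma>r)b^\top J$, and let $\mathbb Q$ be either $P$ or $\mathbb P_n$. We claim that
$$\mathbb Q(q\Delta)=\mathbb P_n\{1(\gamma>h)b^\top J\tilde\rho\}+E(b^\top J\partial_\beta R)(\hat\beta-\beta_0)+O_P(n^{-1/2}),\tag{10}$$
and that the remainder is $o_P(n^{-1/2})$ in the *bounded case*, where $b^\top J$ is bounded.

Since $J$ is integrable, the last two terms of (8) contribute the displayed term in $\hat\beta$ plus $o_P(n^{-1/2})$. It remains to treat the noise $\widehat\Pi\tilde\rho$ and the bias $\mathcal BR$.

Call a cube *good* if $\gamma>h$ throughout it, and *bad* otherwise. The bad cubes lie in $\{\gamma\le Ch\}$, so there are $O(h^{1-d})$ of them. On a good cube:

- $\gamma$ varies by at most a constant factor;
- $\lambda(\cdot)$ oscillates by at most $Ch\gamma^{-1/2}\le Ch^{1/2}$;
- $q$ oscillates by at most $C\psi$, where $\psi=h\gamma^{-3/2}1(\gamma>h)$.

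By (7), $E\psi=O(h^{1/2})$ and $E\psi^2=O(1)$. In the bounded case, we replace $\psi$ by $\min(1,\psi)$, and both moments are then $O(h^{2/3})$.

*Noise.* Its contribution is $n^{-1}\sum_iT_i$, where
$$T_i=\int\Pi_i(x)\,q(x)\,\tilde\rho\{H_i,\lambda(x)\}\,d\mathbb Q(x).$$
Put $T_i^0=1\{\gamma(X_i)>h\}\,q(X_i)\,\tilde\rho\{H_i,\lambda(X_i)\}$. Given $X_1,\dots,X_n$, the differences $T_i-T_i^0$ are independent and centered. Let $v_i$ be their conditional variances.

If $Q_i$ is good, Minkowski's inequality and (A1) give
$$v_i\le C\{\psi(X_i)^2+(h^{1/2}+r^2)/\gamma(X_i)\}.$$
The contribution of good cubes to $n^{-1}\sum_iv_i$ is thus $O_P(1)$, and $o_P(1)$ in the bounded case.

The bad cubes contribute at most
$$C\sum_{Q\text{ bad}}h^d\big[\{h^{-d}\mathbb Q(|q|1_Q)\}^2+h^{-1}\big].$$
By Lemma S1(c), $E\{\mathbb Q(|q|1_Q)\}^2\le Ch^{2d-1}+n^{-1}P(|q|^21_Q)$, and $P|q|^2=O(\log n)$ by (7). The sum therefore has mean $O(1+r_0^2)$. In the bounded case $v_i\le C$, and the bad cubes contribute $O(h)$.

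Conditional Chebyshev now shows that $n^{-1}\sum_i(T_i-T_i^0)$ has the order claimed in (10).

*Bias.* By (7), the bad cubes contribute $O_P(h^{s+1/2})$, or $O_P(h^{s+1})$ in the bounded case. On each good cube, replace $q$ and $\lambda(\cdot)$ by their values $q_Q$ and $\lambda_Q$ at the center. The total cost is at most
$$Ch^s\,\mathbb Q\{\psi+h\gamma^{-1}1(\gamma>h)\},$$
which is $O_P(h^{s+1/2})$, or $O_P(h^{s+2/3})$ in the bounded case.

What remains is $\sum_{Q\text{ good}}q_Q\,\mathbb Q\{1_Q\mathcal BR(\cdot,\lambda_Q)\}$. For $\mathbb Q=\mathbb P_n$, each term vanishes by the normal equations. For $\mathbb Q=P$, let $\varsigma=O(h^s)$ be the Taylor remainder of $R(\cdot,\lambda_Q)$ on $Q$. Then
$$P\{1_Q\mathcal BR(\cdot,\lambda_Q)\}=P(1_Q\mathcal B\varsigma)=(\mathbb P_n-P)(1_Q\varsigma)+O(r_0h^{s+d}),$$
and the first term on the right has mean absolute value $O(r_0h^{s+d})$. Since $\sum_Q|q_Q|h^d=O(1)$, the total is $O_P(r_0h^s)=o_P(n^{-1/2})$. This proves (10).

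*Step 3: conclusion.* The argument for the bounded case, with $(q,\rho)$ replaced by $(b^\top,W)$, gives
$$\mathbb P_ng=\mathbb P_n(W-u)+E(\partial_\beta u)(\hat\beta-\beta_0)+o_P(n^{-1/2}).\tag{11}$$
By (9)–(11), both $\hat\theta-\theta$ and $V(\hat\pi)-\theta$ equal
$$\mathbb P_n\{1(\gamma>h)J\tilde\rho\}+O_P(n^{-1/2}).$$
The summands are centered and bounded by $Ch^{-1/2}=o(\sqrt n)$. By Lemma S1(d), their covariance is $\{\Gamma+o(1)\}\log n/(2s+1)$. The Lindeberg–Feller theorem proves part (i).

If $b^\top\Gamma b=0$, Lemma 4.1(i) puts us in the bounded case. The indicator in (10) can then be dropped at cost $o_P(n^{-1/2})$, and (9)–(11) give part (ii). ∎

For Corollary 4.4(i), the $m$ estimates are independent and, after common centering and scaling, have the same nondegenerate centered normal limit. Their $t$-statistic therefore converges to Student's law with $m-1$ degrees of freedom. Part (ii) holds because $\sqrt n\,|b^\top\{V(\hat\pi)-\theta\}|\to\infty$ in probability. ∎

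### S5 Proof of Theorem 4.3

We use the Hájek–Le Cam theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, for each real $\eta$, the log likelihood ratio of the $n$th experiment at $\eta$ against $0$ is $\eta S_n-\eta^2\iota/2+o_P(1)$, where $S_n\rightsquigarrow N(0,\iota)$ and $\iota>0$. Suppose also that real parameters satisfy $c_n\{\theta_n(\eta)-\theta_n(0)\}\to\mu\eta$. Then, for any estimators $T_n$,
$$\sup_{\mathcal E\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{\eta\in\mathcal E}E_\eta\mathcal L\big(c_n|T_n-\theta_n(\eta)|\big)\ge E\mathcal L\big(|N(0,\mu^2/\iota)|\big).$$

*Step 1: a smooth score.* Fix a small $\alpha>0$. For each $x_0$, $C_c^\infty$ is dense in $L^2$ of the law of $Z$ given $X=x_0$. So some conditionally centered vector of such functions is within $L^2$ distance $\alpha/2$ of $\tilde\rho\{H,\lambda(x_0)\}$. By (A2) and continuity of $\lambda(\cdot)$, the corresponding distance is continuous in $x$.

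A smooth partition of unity in $x$ now gives a finite sum
$$\phi(H)=\sum_i\chi_i(X)\big[\phi_i(Z)-E\{\phi_i(Z)\mid X\}\big]\in\mathbb R^p,\qquad\sup_xE\big(|\phi-\tilde\rho|^2\mid X=x\big)\le\alpha^2 .$$

Let $q_h=1(\gamma>h)b^\top J$, extended by zero outside $\mathcal X$. Let $\bar q_h$ be its convolution with a fixed smooth probability kernel rescaled to have support in the ball of radius $h$. Then $|\bar q_h|\le Ch^{-1/2}$, and the $C^s$ norm of $\bar q_h$ is at most $Ch^{-s-1/2}\le C\sqrt n$. On $\{\gamma>2h\}$, Lemma S1(b) gives $|\bar q_h-q_h|\le Ch\gamma^{-3/2}$. The complementary set has probability $O(h)$, so
$$E|\bar q_h-q_h|^2=O(1).\tag{12}$$

*Step 2: the submodel.* Put $\nu_n=\log(1/h)$ and
$$a_n(H)=(n\nu_n)^{-1/2}\,\bar q_h(X)\phi(H),\qquad dP_{n,\eta}=(1+\eta a_n)\,dP .$$
Then $E(a_n\mid X)=0$, $\sup|a_n|=o(r_0)$ and $E|a_n|=o(n^{-1/2})$. By (A2), $E(a_nW\mid X=x)$ and its $\lambda$-gradient have $C^s$ norm $O(\nu_n^{-1/2})$. So for fixed $\eta$ and $\epsilon$, $P_{n,\eta}\in\mathcal P_\epsilon$ for all large $n$.

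Let $r$ and $q$ be as in Section S4. We have $E|q_h|^2\le C\nu_n$ by (7). Together with (12), the choice of $\phi$ and Lemma S1(d), this shows that
$$nEa_n^2\qquad\text{and}\qquad\nu_n^{-1}E\{(q\tilde\rho)(\bar q_h\phi)\}$$
both equal $b^\top\Gamma b+O(\alpha)+o(1)$, with the $O(\alpha)$ constant independent of $\phi$. In the second expectation, the region $r<\gamma\le h$ contributes only $O(1)$, by (7).

Take a subsequence that attains the lower limit in the theorem and along which these two quantities converge, to $\iota$ and $\mu$ respectively. For small $\alpha$, $\iota>0$. Since $\sup|a_n|\to0$, expanding $\sum_i\log\{1+\eta a_n(H_i)\}$ gives the required likelihood expansion, with $S_n=\sum_ia_n(H_i)$.

*Step 3: the parameter.* Under $P_{n,\eta}$, $u$ changes by $g=\eta E(a_nW\mid X=x)$, and $|g|+|\partial_\lambda g|=o(r_0)$ uniformly. Lemma S2 applies, with $\Delta=\eta E(a_n\tilde\rho\mid X=x)$. By Lemma 2.1 under $P_{n,\eta}$, the resulting $\hat\lambda$ is the optimal weight for that law. Since $E|g|+r^{3/2}=o(n^{-1/2})$,
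$$\sqrt{n/\nu_n}\ b^\top\{\theta(P_{n,\eta})-\theta(P)\}=\eta\,\nu_n^{-1}E\{(q\tilde\rho)(\bar q_h\phi)\}+o(1)\longrightarrow\mu\eta .$$
As $\nu_n/\log n\to1/(2s+1)$, the Hájek–Le Cam theorem gives the stated bound with variance $\mu^2/\{(2s+1)\iota\}$. Letting $\alpha\to0$ gives $\mu^2/\iota\to b^\top\Gamma b$.

*Step 4: learned regimes.* Since $P$ is fixed, $T_n=b^\top V_P(\tilde\pi_n)$ is a statistic, and the preceding argument applies to it. Boundedness of $Y$ gives
$$\sup_\pi|V_{P_{n,\eta}}(\pi)-V_P(\pi)|\le C|\eta|\,E|a_n|=o(n^{-1/2}).$$
The function $\mathcal L$ is uniformly continuous, so replacing $V_P(\tilde\pi_n)$ by $V_{P_{n,\eta}}(\tilde\pi_n)$ does not change the bound. ∎
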